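\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cc}{\mathfrak c}
\newcommand{\bb}{\mathfrak b}
\newcommand{\mb}{\bar m}
\newcommand{\ab}{\bar\alpha}
\newcommand{\rms}[1]{[\![\,#1\,]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp selection-adaptive posterior contraction for offline transfer Q-learning with debiased Bellman responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

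\begin{document}
\maketitle

\begin{abstract}
\noindent
Related tasks can supply most of the data needed to learn an optimal Q-function offline, but the useful tasks are unknown and the regression responses must be bootstrapped from the function being estimated. \citet{guo} showed that a model-averaged multi-task Gaussian process posterior contracts at an oracle rate plus a Bellman term, assuming that this term is small and that source selection succeeds. We remove both assumptions and find the optimal order of the Bellman term. Our responses apply a band-limited maximum to a complex combination of two independent fits. For mixing trajectories with full coverage and a compact family of bounded transition densities, the resulting posterior satisfies an oracle inequality with leading constant one. Suppose that the target has Sobolev smoothness $\alpha>d/2$, that an unknown set of tasks with $N$ transitions in total shares its Q-function, and that the target sample is large enough for selection. Then the Bellman term is of order $(N\log N)^{-\alpha/(2\alpha+d)}$, and no procedure can make it smaller. As this is below the estimation rate, the posterior mean attains Pinsker's exact minimax constant at the pooled sample size, without knowing the useful sources or the smoothness. Bellman completeness, a margin condition and common dynamics are not needed.
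\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a small target dataset is often accompanied by larger datasets from related tasks. Pooling them raises two difficulties. The learner must discover which tasks are useful. It must also construct its own regression responses, since a Bellman response contains the unknown value of the next state. The two difficulties interact: sources are judged against bootstrapped responses, and the accuracy of those responses depends on the sources already used. This paper asks how much accuracy is lost relative to an oracle that faces neither difficulty.

Our starting point is the framework of \citet{guo}, in which multi-task Gaussian process (GP) posteriors are averaged over source subsets with target-predictive weights. Its main result, Theorem~3 there, gives the contraction radius $(2+\sqrt2)C_0\varepsilon_N+u_N$. Here $C_0\varepsilon_N$ bounds the error and spread of posteriors fitted to oracle responses, and $u_N$ bounds the displacement caused by bootstrapping. That theorem assumes that the predictive scores separate good from bad subsets, that every predictively good subset has the oracle rate, and that the bootstrap errors are small enough. Its oracle conditions are checked in Gaussian sequence experiments. The passage from trajectories to those experiments, and the attainable size of $u_N$, are left open.

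Other work on transfer Q-learning is regression based. \citet{chai} build source responses from the target's continuation value, a device we also use. \citet{luo} fit all tasks jointly with a fusion penalty and trace the errors through the Bellman recursion. For one task, \citet{chenqi} establish minimax rates for the Q-function of a fixed policy, while \citet{zhao} and \citet{chenjiao} give nonparametric upper and lower bounds for the optimal Q-function. Oracle inequalities for model selection in offline RL appear in \citet{lee} and \citet{vdl}. Outside RL, \citet{caipu} study adaptive nonparametric transfer, and \citet{chak} study the cost of unknown source biases. These results concern rates. We know of no exact minimax constant for nonparametric estimation of an optimal Q-function in a discounted problem, even without sources.

The obstacle to such a constant is maximization bias \citep{hasselt}. Where two actions are nearly tied, the maximum of their fitted values has a bias comparable to the standard deviation of the fit. This bias survives averaging over next states, and the Bellman recursion accumulates it. A similar problem arises in estimating the $L^1$ norm of a signal. There \citet{lns} used Fourier approximation to gain a logarithmic factor over the plug-in rule, and \citet{hjm}, building on \citet{cailow}, proved the gain optimal over Besov balls in Gaussian white noise. We carry this gain through a Bellman recursion with dependent non-Gaussian noise of unknown variance, while selecting sources at every step.

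Several further ingredients are classical. Imaginary noise is used to debias analytic functions by \citet{stef}, \citet{lns} and \citet{snd}. Treating a few low frequencies separately follows two-grid methods for integral equations \citep{atkinson}. We also use independent blocks \citep{yu}, cross-fitting \citep{dml}, and held-out aggregation \citep{nemirovski} of the filters of \citet{pinsker}.

We make three contributions. First, we construct Bellman responses whose effect on a GP fit obeys a bias--variance bound in which the variance is divided by the logarithm of the sample size (Theorem~\ref{thm:boot}). Second, we prove a contraction theorem with leading constant one that has no hypothesis on predictive scores or bootstrap errors (Theorem~\ref{thm:main}). It gives the pooled rate directly from trajectories and adapts to smoothness. Third, we prove optimality within Markov decision processes: the posterior mean attains the exact minimax constant (Theorem~\ref{thm:pinsker}), and the order of the Bellman term cannot be improved (Theorem~\ref{thm:lower}). These guarantees are for a new algorithm under explicit sampling conditions, and make no claim about the algorithms of \citet{guo}.

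Section~2 gives the model and the procedure. Section~3 analyzes the bootstrap. Section~4 contains the contraction and optimality results. All proofs are in the appendices.

\section{Preliminaries and problem setup}

\subsection{Notation}

Task $0$ is the target and tasks $1,\dots,J$ are sources, with $J\ge0$. Task $k$ supplies $n_k$ transitions. For $S\subseteq\{1,\dots,J\}$, set
\[
\cI(S)=\{0\}\cup S,\qquad N_S=\sum_{k\in\cI(S)}n_k,\qquad n=n_0,\qquad \Lambda=\log n .
\]
The standard Borel state space carries a known probability measure $\nu$, and the action set $\cA$ is finite. Let $P_X=\nu\otimes\mathrm{Unif}(\cA)$ and $\mathbb H=L^2(P_X)$, with norm $\|\cdot\|$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$. For a random variable $Y$, write $\rms Y=(\E|Y|^2)^{1/2}$.

Fix known constants $K\ge4$ and $\kappa\in(0,1/2)$. Let $(\varphi_j)$ be an orthonormal basis of $\mathbb H$ with $\|\varphi_j\|_\infty\le K$, which serves as the eigenbasis of the input kernels. Let $\pi_m$ project onto its first $m$ elements, and put $m_0=\lceil\Lambda\rceil$ and $\mb=\lfloor n^{1-\kappa}\rfloor$.

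All statements hold for sufficiently large $n$, uniformly over the tasks allowed by the assumptions. Constants $C$ depend only on $K,\kappa,|\cA|$ and the discount factor, and on the parameters of a smoothness class when one is specified. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$.

\subsection{Reinforcement learning model}

The tasks share a discount factor $\gamma\in(0,1)$. Task $k$ has transition operator $P^{(k)}$, Bellman optimality operator $\mathcal T^{(k)}$ and optimal Q-function $Q_*^{(k)}$. We estimate $f_0=Q_*^{(0)}$ and write $V_*(s)=\max_af_0(s,a)$. Each task is observed along one trajectory of transitions $(X_t,R_t,S_{t+1})$, where $X_t=(S_t,A_t)$.

\begin{assumption}[Sampling]\label{a:samp}
The trajectories are independent across tasks. Each is stationary, is generated by a time-homogeneous Markov behavior policy, and has absolute-regularity coefficients $\beta_k(l)\le Ke^{-l/K}$. In addition, $\E[e^{|R_t|/K}\mid X_t]\le2$, $\|f_0\|_\infty\le K$, $J+1\le n^\kappa$ and $n^\kappa\le n_k\le n^{1/\kappa}$.
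\end{assumption}

\begin{assumption}[Coverage]\label{a:cov}
In task $k$, $X_t$ has a $P_X$-density $p_X^{(k)}$ with values in $[1/K,K]$. Functions $W_k$ are available such that $\rho_k=W_kp_X^{(k)}$ satisfies $\|\rho_k-1\|_\infty\le1/\Lambda$.
\end{assumption}

\begin{assumption}[Transition densities]\label{a:trans}
Each $P^{(k)}(\cdot\mid x)$ has a $\nu$-density $p^{(k)}(\cdot\mid x)\le K$. The functions $p^{(k)}$ lie in a fixed compact subset $\mathcal K$ of $L^2(P_X\otimes\nu)$.
\end{assumption}

These assumptions are in force throughout. The set $\mathcal K$ need not be known, and any fixed finite collection of bounded densities qualifies. Rewards and transition densities need not be smooth, and the source Q-functions may be unrelated to $f_0$. Only logarithmic accuracy is asked of $W_k$. For unknown uniformly H\"older design densities on a cube, the reciprocal of a held-out histogram with $\lceil e^{\sqrt\Lambda}\rceil$ cells per axis has this accuracy.

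We measure mismatch by the pooled Bellman residual of the target function,
\[
h_k=\rho_k\,(\mathcal T^{(k)}f_0-f_0),\qquad
\Delta_S=\Bigl\|\sum_{k\in\cI(S)}\frac{n_k}{N_S}h_k\Bigr\| .
\]
Assumption~\ref{a:trans} makes $\mathcal T^{(k)}$ Lipschitz on $\mathbb H$, so $\|h_k\|\le C\|Q_*^{(k)}-f_0\|$. Thus $\Delta_S=0$ when the tasks in $S$ share $f_0$, whatever their dynamics. A known positive loading $Q_*^{(k)}=g_kf_0$ reduces to this case on dividing the rewards by $g_k$.

\subsection{Multi-task Gaussian process regression}

Cut each trajectory into blocks of $\ell=\lceil\Lambda^3\rceil$ transitions, discarding $\lceil\Lambda^2\rceil$ transitions between blocks. A \emph{fold of share $\vartheta$} is a collection $\cD=(\cD_k)_k$ in which $\cD_k$ consists of $\lfloor\vartheta n_k/\ell\rfloor$ blocks of task $k$. We fix three disjoint folds: a validation fold of share $1/\Lambda$ and two halves $\cD^{\rm I},\cD^{\rm II}$ of share $1/2-2/\Lambda$.

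Let $\widetilde R_t$ be $R_t$ clipped to $[-\Lambda^2,\Lambda^2]$. For a centering function $Q$ and a continuation value $V$, define
\begin{equation}\label{eq:Z}
Z_k(\cD;Q,V)=\pi_{\mb}Q+\frac1{|\cD_k|}\sum_{t\in\cD_k}W_k(X_t)\bigl\{\widetilde R_t+\gamma V(S_{t+1})-Q(X_t)\bigr\}\sum_{j\le\mb}\varphi_j(X_t)\varphi_j .
\end{equation}
The pooled statistic is $Z_S=\sum_{k\in\cI(S)}(n_k/N_S)Z_k$. For deterministic $Q$ and $V$, up to a negligible clipping error,
\begin{equation}\label{eq:mean}
\begin{gathered}
\E Z_k(\cD;Q,V)=\pi_{\mb}\{f_0+h_k+\bb_k(Q,V)\},\\
\bb_k(Q,V)=(1-\rho_k)(Q-f_0)+\gamma\rho_kP^{(k)}(V-V_*).
\end{gathered}
\end{equation}

A \emph{candidate} $\cc$ specifies a subset $S$, a task covariance $B\succeq0$ on $\cI(S)$, eigenvalues $\lambda_1,\dots,\lambda_{\mb}\ge0$, and working precisions $\tau_k\in[n_k/K,Kn_k]$. Its working model for the coefficients $Z_{kj}=\langle Z_k,\varphi_j\rangle$ is the separable sequence model of \citet{guo}: independently over $j\le\mb$,
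\[
(\theta_{kj})_{k\in\cI(S)}\sim\mathcal N(0,\lambda_jB),\qquad Z_{kj}\mid\theta\overset{\rm ind}\sim\mathcal N(\theta_{kj},\tau_k^{-1}).
\]
The target working posterior is $\Pi_\cc=\mathcal N(\mu_\cc,\Sigma_\cc)$, where
\[
\mu_\cc=\sum_{j\le\mb}\sum_{k\in\cI(S)}w_{kj}Z_{kj}\varphi_j,\qquad \Sigma_\cc=\operatorname{diag}(v_1,\dots,v_{\mb}),
\]
with deterministic $w_{kj}$ and $v_j$. Put $\Gamma_\cc=1+\sum_k\max_j|w_{kj}|$. In the working model, $v_j$ is the mean squared error of the best linear predictor of $\theta_{0j}$. It is at least the noise variance of that predictor and at most the error of $Z_{0j}$. Hence
\begin{equation}\label{eq:filter}
\sum_k\frac{w_{kj}^2}{Kn_k}\le v_j\le\frac Kn .
\end{equation}

We fix any library $\mathcal C$ of candidates with $\log|\mathcal C|\le K(J+1)\Lambda$. One admissible library consists of the \emph{pooling candidates}. These have arbitrary $S$, $B=\mathbf1\mathbf1^\top$, $\tau_k=n_k$ and $\lambda_j=N_S^{-1}\{(M/j)^p-1\}_+$, with $M\in\{1,\dots,\mb\}$ and $p\in\{1/n,2/n,\dots,n\}$. For them,
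\begin{equation}\label{eq:pool}
w_j=\{1-(j/M)^p\}_+,\qquad w_{kj}=\frac{n_k}{N_S}w_j,\qquad v_j=\frac{w_j}{N_S},\qquad\Gamma_\cc\le2 .
\end{equation}

\subsection{Debiased transfer Q-learning}

Let $q$ be the probability density proportional to $\{\sin(y/4)/y\}^4$. It is entire, and its Fourier transform is nonnegative and supported in $[-1,1]$. For $T>0$ and $z\in\mathbb C^{\cA}$, define
\[
F_T(z)=\frac1T\int_{\mathbb R^{\cA}}\bigl(\max_ay_a\bigr)\prod_aq(Tz_a-y_a)\,dy .
\]
For real $z$ this equals $\E\max_a(z_a-U_a/T)$ with $U_a$ independent of density $q$. Therefore
\begin{equation}\label{eq:approx}
|F_T(z)-\max_az_a|\le C_q/T\quad(z\in\mathbb R^{\cA}),\qquad C_q=\E\max_a|U_a| .
\end{equation}
Let $\chi$ be a $C^2$ function that is the identity on $[-K,K]$ and satisfies $|\chi|\le K+2$, $|\chi'|\le1$ and $|\chi''|\le1$. The constant $c_*$ below is fixed in Lemma~\ref{lem:debias}.

\begin{algo}[Debiased Bellman iteration on one half of the data]\label{alg}
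Set $E=\lceil\Lambda^2\rceil$, $\widetilde Q_0=0$ and $V_0=0$. For $e=1,\dots,E$, do the following.
\begin{enumerate}
\item Take five unused folds $\cD^1,\dots,\cD^5$ of share $\vartheta_e=1/\{20(E-e+1)^2\}$. For every $S$ and every integer $m\in[n^\kappa,\mb]$, put
\[
U^r(S,m)=(\pi_m-\pi_{m_0})Z_S(\cD^r;\widetilde Q_{e-1},V_{e-1}),\qquad T(S,m)=c_*\sqrt{\Lambda\vartheta_eN_S/m}.
\]
\item With $Y=U^3(\varnothing,\mb)$, choose $(\widehat S,\widehat m)$ to minimize
\[
\bigl\langle U^1(S,m)-Y,\;U^2(S,m)-Y\bigr\rangle+T(S,m)^{-2}.
\]
\item Put $T_e=T(\widehat S,\widehat m)$ and form the complex-valued fit
\[
\widehat Q_e=\pi_{m_0}Z_0(\cD^3;\widetilde Q_{e-1},V_{e-1})+\tfrac{1+\mathrm i}2\,U^4(\widehat S,\widehat m)+\tfrac{1-\mathrm i}2\,U^5(\widehat S,\widehat m).
\]
\item Set $\widetilde Q_e=\chi(\re\widehat Q_e)$ and $V_e(s)=\chi\bigl(\re F_{T_e}(\widehat Q_e(s,\cdot))\bigr)$.
\end{enumerate}
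Return $(\widetilde Q_E,V_E)$.
\end{algo}

The folds fit in one half because $5\sum_e\vartheta_e\le\pi^2/24<1/2$. The two weights in step~3 sum to one and their squares sum to zero. This cancels the second-order bias of an analytic function of the fit, without any variance estimate.

Let $(Q^{\rm I},V^{\rm I})$ and $(Q^{\rm II},V^{\rm II})$ be the outputs on the two halves. Every posterior $\Pi_\cc$ is computed from
\begin{equation}\label{eq:cross}
Z_k=\tfrac12Z_k(\cD^{\rm I};Q^{\rm II},V^{\rm II})+\tfrac12Z_k(\cD^{\rm II};Q^{\rm I},V^{\rm I}).
\end{equation}
Let $Z^{\rm val}$ be the target statistic \eqref{eq:Z} on the validation fold with inputs $(Q^{\rm I},V^{\rm I})$. With $\tau=n/\Lambda^{27}$ and a fixed $\varpi\in[0,1]$, the selection weights and the model-averaged posterior are
\begin{equation}\label{eq:weights}
\omega(\cc)\propto\mathcal N\bigl(Z^{\rm val};\,\mu_\cc,\ \varpi\Sigma_\cc+\tau^{-1}I_{\mb}\bigr),\qquad
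\widetilde\Pi=\sum_{\cc\in\mathcal C}\omega(\cc)\Pi_\cc .
\end{equation}
The choice $\varpi=1$ gives target-predictive densities. The choice $\varpi=0$ scores only the means and is suited to point estimation. We write $\widetilde\mu$ for the mean of $\widetilde\Pi$.

\section{Bootstrap stability under source selection}

The joint law of $p$ blocks separated by gaps of length $l$ is within total variation $(p-1)\beta_k(l)$ of the product of their marginals \citep{yu}. By Assumption~\ref{a:samp}, all retained blocks together are within negligible total variation of independent blocks. Every statistic above is bounded by a fixed power of $n$. We may therefore treat the blocks as independent, and we do so from now on. This changes each probability and moment by a negligible amount.

\begin{lemma}[Concentration of fold statistics]\label{lem:fold}
Let $Q,V$ be deterministic and bounded by $K+2$, and let $\cD$ have share $\vartheta\ge\Lambda^{-5}$. Write $\xi=Z_S(\cD;Q,V)-\E Z_S(\cD;Q,V)=\sum_b\eta_b$, where $\eta_b$ is the centered contribution of block $b$. There are at most $\vartheta N_S/\ell$ blocks, and for $h\in\mathbb H$ and $m\le\mb$,
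\begin{equation}\label{eq:block}
\E\langle h,\eta_b\rangle^2\le\frac{C\ell\|h\|^2}{(\vartheta N_S)^2},\qquad
\|\pi_m\eta_b\|\le\frac{C\Lambda^5\sqrt m}{\vartheta N_S}.
\end{equation}
For $1\le t\le n^\kappa\Lambda^2$, each of the following holds with probability at least $1-e^{-t}$:
\begin{equation}\label{eq:dev}
|\langle h,\xi\rangle|\le\Lambda^{12}\sqrt{t/n}\,\|h\|,\qquad
\|\pi_m\xi\|\le C\sqrt{m/(\vartheta N_S)}+\Lambda^{12}\sqrt{t/n}.
\end{equation}
\end{lemma}

\noindent See Appendix~\ref{p:fold} for the proof. The next lemma is the main step. It allows the smoothing error $1/T$ in \eqref{eq:approx} to be smaller than the pointwise noise of the fit by a factor $\sqrt\Lambda$.

\begin{lemma}[Debiased maximization]\label{lem:debias}
There is $c_*>0$, depending only on $K,\kappa,|\cA|$, with the following property. In the setting of Lemma~\ref{lem:fold}, let $\xi'$ be an independent copy of $\xi$, let $n^\kappa\le m\le\mb$, and put $T=c_*\sqrt{\Lambda\vartheta N_S/m}$. For a deterministic real function $\overline Q$, define
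\begin{gather*}
\widehat Q=\overline Q+(\pi_m-\pi_{m_0})\bigl(\tfrac{1+\mathrm i}2\xi+\tfrac{1-\mathrm i}2\xi'\bigr),\\
z(s)=\chi\bigl(\re F_T(\widehat Q(s,\cdot))\bigr)-\chi\bigl(F_T(\overline Q(s,\cdot))\bigr).
\end{gather*}
Then, for every deterministic function $p$ with $\|p\|_\infty\le K$,
\[
\sup_s\rms{z(s)}\le\frac{Cn^{\kappa/8}}T,\qquad
\rms{\textstyle\int pz\,d\nu}\le\frac1{\Lambda T}.
\]
\end{lemma}

\noindent See Appendix~\ref{p:debias} for the proof. An individual response may be noisier than with the ordinary maximum. However, \eqref{eq:mean} involves only averages of $z$ against transition densities, and those are small.

Define the Bellman term and the selection term by
\begin{equation}\label{eq:u}
u_n=\min_{S,\ n^\kappa\le m\le\mb}\Bigl\{\|f_0-\pi_mf_0\|+\Delta_S+\sqrt{\frac m{N_S\log n}}\Bigr\},\qquad
\zeta_n=\Lambda^{15}\sqrt{\frac{J+1}n}.
\end{equation}

\begin{theorem}[Adaptive bootstrap stability]\label{thm:boot}
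The output $(Q,V)$ of Algorithm~\ref{alg} satisfies
\begin{gather*}
\max_{0\le k\le J}\rms{\|\bb_k(Q,V)\|}\le C(u_n+\zeta_n),\\
\rms{\|Q-f_0\|+\|V-V_*\|_\nu}\le Cn^{\kappa/8}(u_n+\zeta_n).
\end{gather*}
\end{theorem}

\noindent See Appendix~\ref{p:boot} for the proof. Selection at each iteration loses a constant factor, which could destroy the Bellman contraction. This is why the first $m_0$ frequencies are taken from the target alone. Compactness places almost all the inherited error in those frequencies, so the loss multiplies only a vanishing fraction of it.

\section{Transfer-adaptive posterior contraction with sharp constants}

\subsection{Main contraction results}

Let $\overline Z_k$ be \eqref{eq:cross} with both input pairs replaced by $(f_0,V_*)$, and let $\overline\mu_\cc$ be the corresponding posterior mean. This oracle uses the true target continuation value. For tasks that share $f_0$, its responses are, apart from clipping, the oracle responses of \citet{guo}.

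\begin{theorem}[Sharp selection-adaptive contraction]\label{thm:main}
For every $\cc\in\mathcal C$ there is a random variable $\mathcal U_\cc$ with
\[
\|\mu_\cc-\overline\mu_\cc\|\le\mathcal U_\cc,\qquad\rms{\mathcal U_\cc}\le C\Gamma_\cc(u_n+\zeta_n),
\]
such that the radius
\[
\mathcal R_\cc=\Bigl(1+\frac C{\log n}\Bigr)\bigl\{\|\overline\mu_\cc-f_0\|^2+\varpi\tr\Sigma_\cc\bigr\}^{1/2}+\mathcal U_\cc
\]
satisfies $\|\widetilde\mu-f_0\|\le\mathcal R_\cc$. If $\varpi=1$, then also
\[
\int\|f-f_0\|^2\,\widetilde\Pi(df)\le\mathcal R_\cc^2,\qquad
\widetilde\Pi\bigl(\|f-f_0\|>\mathcal R_\cc\bigr)\le2e^{-(\log n)^2}.
\]
\end{theorem}

\noindent See Appendix~\ref{p:main} for the proof.

For comparison with Theorem~3 of \citet{guo}, suppose that one candidate with bounded $\Gamma_\cc$ has $\|\overline\mu_\cc-f_0\|\le C_0\varepsilon_n$ and $\tr\Sigma_\cc\le C_0^2\varepsilon_n^2$ with probability tending to one. Then $\widetilde\Pi$, with $\varpi=1$, concentrates within radius
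\[
(\sqrt2+o(1))C_0\varepsilon_n+O_\Prob(u_n+\zeta_n).
\]
Nothing is required of the other candidates or of the scores, and $u_n$ is the explicit quantity \eqref{eq:u}. The theorem also controls the posterior mean without the projection used in that paper.

We now take $f_0$ in the Sobolev ellipsoid
\[
\Theta_\alpha(L)=\Bigl\{f:\sum_jj^{2\ab}\langle f,\varphi_j\rangle^2\le L^2\Bigr\},\qquad\ab=\frac\alpha d,\qquad a_\alpha=\frac\alpha{2\alpha+d}.
\]

\begin{corollary}[Pooled contraction from trajectories]\label{cor:rate}
Suppose that $\mathcal C$ contains the pooling candidates, that $f_0\in\Theta_\alpha(L)$, and that
\begin{equation}\label{eq:kappa}
\kappa<\min\Bigl\{\frac d{2\alpha+d},\ 1-\frac d{2\alpha}\Bigr\}.
\end{equation}
Then
\begin{equation}\label{eq:urate}
u_n\le C\min_S\bigl\{(N_S\log N_S)^{-a_\alpha}+\Delta_S\bigr\}+Cn^{-1/2}.
\end{equation}
For $\varpi=1$,
\[
\E\int\|f-f_0\|^2\,\widetilde\Pi(df)\le C\min_S\bigl\{N_S^{-2a_\alpha}+\Delta_S^2\bigr\}+C\zeta_n^2 .
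\]
\end{corollary}

\noindent See Appendix~\ref{p:rate} for the proof. The procedure uses neither $\alpha$, $L$ nor $\Delta_S$, and any compact range of $\alpha$ in $(d/2,\infty)$ is covered by a single $\kappa$. Since \eqref{eq:kappa} gives $\zeta_n=o(n^{-a_\alpha})$, the choice $S=\varnothing$ shows that harmful sources never worsen the target-only rate.

\subsection{Exact minimax risk and the optimal Bellman term}

Fix $\sigma>0$ and a sequence of subsets $S$. Let $\mathfrak M_S$ be the class of task families satisfying Assumptions~\ref{a:samp}--\ref{a:trans} in which $f_0\in\Theta_\alpha(L)$ and, for every $k\in\cI(S)$,
\[
Q_*^{(k)}=f_0,\qquad p_X^{(k)}=1,\qquad\E[\epsilon_t^2\mid X_t]\le\sigma^2 .
\]
Here $\epsilon_t=R_t+\gamma V_*(S_{t+1})-f_0(X_t)$ is the Bellman innovation. No further restriction is placed on sources outside $S$.

Lower bounds are stated in the \emph{periodic model}. Its state space is $[0,1)^d$ with Lebesgue measure, $|\cA|\ge2$ and $\alpha>d/2$. The basis consists of trigonometric functions times an orthonormal basis on $\cA$, ordered by frequency, with $\varphi_1=1$. The set $\mathcal K$ contains the uniform density, and $K$ is large enough in terms of $\sigma,d,|\cA|$.

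\begin{theorem}[Exact adaptive minimax risk]\label{thm:pinsker}
Put
\[
\mathcal P(N)=\bigl\{(2\ab+1)L^2\bigr\}^{\frac1{2\ab+1}}\Bigl\{\frac{\ab\,\sigma^2}{(\ab+1)N}\Bigr\}^{\frac{2\ab}{2\ab+1}} .
\]
Suppose that $\mathcal C$ contains the pooling candidates, \eqref{eq:kappa} holds, $\varpi=0$ and $\zeta_n=o(N_S^{-a_\alpha})$. Then
\[
\sup_{\mathfrak M_S}\E\|\widetilde\mu-f_0\|^2\le(1+o(1))\mathcal P(N_S).
\]
In the periodic model,
\[
\inf_{\widehat f}\sup_{\mathfrak M_S}\E\|\widehat f-f_0\|^2\ge(1-o(1))\mathcal P(N_S),
\]
where the infimum includes estimators that know $S,\alpha,L$ and $\sigma$.
\end{theorem}

\noindent See Appendix~\ref{p:pinsker} for the proof. The quantity $\mathcal P(N_S)$ is Pinsker's risk for ordinary regression with $N_S$ observations. Thus bootstrapping, source selection and unknown smoothness together cost nothing to first order. The discount factor has no effect on the leading constant beyond its effect on $L$ and $\sigma$.

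\begin{theorem}[Optimality of the Bellman term]\label{thm:lower}
In the periodic model, let $\cc$ be a pooling candidate for $S$ with $w_1\ge1/2$. There is $c_1>0$, not depending on $\gamma$, such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat f}\ \sup_{\mathfrak M_S}\ \Prob\Bigl(\|\widehat f-\overline\mu_\cc\|\ge\frac{c_1\gamma}{1-\gamma}(N_S\log N_S)^{-a_\alpha}\Bigr)\ge\frac12 .
\]
The infimum is over all functions of the observed trajectories.
\end{theorem}

\noindent See Appendix~\ref{p:lower} for the proof. Together with Theorem~\ref{thm:main} and \eqref{eq:urate}, this identifies $(N_S\log N_S)^{-a_\alpha}$ as the best attainable order of the Bellman term on $\mathfrak M_S$, whenever $\zeta_n$ is at most of that order. Some condition on the target sample size is unavoidable, as a familiar two-point argument shows.

\begin{proposition}[Necessity of the selection term]\label{prop:sel}
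In the periodic model with $J=2$, there is $c_2>0$ such that every estimator has maximal squared risk at least $c_2/n$ over $\mathfrak M_{\{1\}}\cup\mathfrak M_{\{2\}}$, whatever the source sample sizes.
\end{proposition}

\noindent See Appendix~\ref{p:sel} for the proof. Already with two sources, then, $\zeta_n$ can be improved only by logarithmic factors.

We have not optimized those factors, and the results are asymptotic. The procedure searches over all $2^J$ subsets and has not been tested numerically. Our upper and lower bounds on the Bellman term match for each fixed $\gamma$; its sharp dependence on $1/(1-\gamma)$ is not determined here.

\appendix
\numberwithin{equation}{section}

\section{Proofs of concentration and bootstrap stability}

Throughout the appendices, $\varsigma=\Lambda^{13}\sqrt{(J+1)/n}=\zeta_n/\Lambda^2$. This is the value of $\Lambda^{12}\sqrt{t/n}$ at $t=(J+1)\Lambda^2$. A union of $e^{O((J+1)\Lambda)}$ events, each of probability $e^{-t}$, has negligible probability.

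\subsection{Proof of Lemma~\ref{lem:fold}}\label{p:fold}

\begin{proof}
Fix a task. For $l\ge1$, let $p_l$ be the density of $(X_t,X_{t+l})$ relative to the product of its marginals. Assumptions~\ref{a:cov} and~\ref{a:trans} give $p_l\le K^2$. Under that product measure,
\[
\int(p_l-1)^2\le K^2\int|p_l-1|\le2K^2\beta_k(l).
\]
By Cauchy--Schwarz, any functions of $X_t$ and $X_{t+l}$ have correlation at most $C\beta_k(l)^{1/2}$. Let $g_t=g(X_t,R_t,S_{t+1})$. For $l\ge2$, the Markov property gives
\[
|\operatorname{Cov}(g_t,g_{t+l})|=\bigl|\operatorname{Cov}\bigl(\E[g_t\mid X_{t+1}],\E[g_{t+l}\mid X_{t+l}]\bigr)\bigr|\le C\beta_k(l-1)^{1/2}\E g_t^2 .
\]
Hence the sum of $g_t$ over a block has variance at most $C\ell\,\E g_t^2$.

Each transition enters $Z_S$ with weight $n_k/(N_S|\cD_k|)\le2/(\vartheta N_S)$. Take
\[
g_t=W_k(X_t)\{\widetilde R_t+\gamma V(S_{t+1})-Q(X_t)\}(\pi_{\mb}h)(X_t).
\]
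Then $\E g_t^2\le C\|h\|^2$, which proves the first bound in \eqref{eq:block}. For the second, a block has at most $2\Lambda^3$ terms, the expression in braces is $O(\Lambda^2)$, and $\sum_{j\le m}\varphi_j(x)^2\le K^2m$.

We use Talagrand's inequality in the following form \citep{klein}. If independent centered Euclidean vectors satisfy $\|\eta_b\|\le M$ and $\sum_b\E\langle h,\eta_b\rangle^2\le v\|h\|^2$ for all $h$, then with probability at least $1-e^{-t}$,
\[
\Bigl\|\sum_b\eta_b\Bigr\|\le2\,\E\Bigl\|\sum_b\eta_b\Bigr\|+C(\sqrt{vt}+Mt).
\]
Apply it to the projections of the $\eta_b$ on a fixed subspace of dimension $r$. By \eqref{eq:block}, the expectation is at most $C\sqrt{r/(\vartheta N_S)}$, and we may take $v=C\Lambda^5/n$ and $M=C\Lambda^{10}\sqrt{\mb}/n$. Since $t\mb\le n\Lambda^2$, the last term is at most $C\Lambda^{11}\sqrt{t/n}$. The cases $r=1$ and $r=m$ give \eqref{eq:dev}.
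\end{proof}

\subsection{Proof of Lemma~\ref{lem:debias}}\label{p:debias}

\begin{proof}
For a complex vector, let $|\cdot|$ be the sum of the absolute values of its real and imaginary coordinates.

\emph{Derivatives of $F_T$.} From its formula, $|q(y+\mathrm iu)|\le Ce^{|u|}(1+y^2)^{-2}$. Cauchy's estimate gives the same bound for the first three derivatives of $q$. Thus $F_T$ is entire and may be differentiated under the integral. Any derivative of positive order of $\prod_aq(Tz_a-y_a)$ integrates to zero in $y$. We may therefore replace $\max_ay_a$ by $\max_ay_a-\max_aT\re z_a$, whose absolute value is at most $|y-T\re z|$. Every partial derivative of order $r\in\{1,2,3\}$ then satisfies
\begin{equation}\label{eq:der}
|\partial^rF_T(z)|\le CT^{r-1}e^{T|\im z|}.
\end{equation}

\emph{Exponential moments.} Put $\delta^2=m/(\vartheta N_S)$, so that $\delta^2\le\Lambda^5n^{-\kappa}$ and $T\delta=c_*\sqrt\Lambda$. Pair corresponding blocks of $\xi$ and $\xi'$, and set
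\[
y_b=(\pi_m-\pi_{m_0})\bigl(\tfrac{1+\mathrm i}2\eta_b+\tfrac{1-\mathrm i}2\eta_b'\bigr).
\]
Fix $s$ and regard $y_b=y_b(s,\cdot)$ as a vector in $\mathbb C^{\cA}$. These vectors are independent and centered. Because $(1+\mathrm i)^2+(1-\mathrm i)^2=0$,
\begin{equation}\label{eq:null}
\E\,y_by_b^\top=0\qquad\text{(without complex conjugation).}
\end{equation}
Point evaluation on the range of $\pi_m$ has norm at most $K\sqrt m$. Hence \eqref{eq:block} gives
\[
\sum_b\E|y_b|^2\le C\delta^2,\qquad|y_b|\le\delta_1:=C\Lambda^5\delta^2 .
\]
For large $n$ we have $\delta_1\le\delta$ and $8T\delta_1\le1$. Let $\Xi_b=y_1+\dots+y_b$ and $G_b=e^{T|\Xi_b|}$. The norm $|\cdot|$ is a maximum of $4^{|\cA|}$ real linear forms. Using $e^x\le1+x+x^2$ for $|x|\le1$ on each form, we get
\begin{equation}\label{eq:exp}
\E G_b^8\le4^{|\cA|}\exp(CT^2\delta^2)\le Cn^{\kappa/2},
\end{equation}
once $c_*$ is small enough. This fixes $c_*$.

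Let $I=F_T(\widehat Q(s,\cdot))-F_T(\overline Q(s,\cdot))$, and let $\Xi,G$ be the final values of $\Xi_b,G_b$. By \eqref{eq:der}, $|I|\le C|\Xi|G\le CG^2/T$. Therefore
\begin{equation}\label{eq:four}
\E|I|^4\le Cn^{\kappa/2}T^{-4}.
\end{equation}
Since $|z(s)|\le|I|$, the first assertion follows.

\emph{Expansion along blocks.} Telescope $I$ over $b$ and expand each increment at $\overline Q(s,\cdot)+\Xi_{b-1}$. With derivatives evaluated at that point, $I=I_1+I_2+I_3$, where
\[
I_1=\sum_b\nabla F_T^\top y_b,\qquad I_2=\frac12\sum_by_b^\top\nabla^2F_T\,y_b,\qquad|I_3|\le CT^2\delta_1\sum_bG_{b-1}|y_b|^2 .
\]
By \eqref{eq:null}, $I_2$ is a sum of martingale differences. Thus $\E|I_2|^2\le CT^2n^{\kappa/2}\delta_1^2\delta^2$. For $I_3$, split $|y_b|^2$ into its mean and a centered part. Apply Minkowski's inequality to the first sum and martingale orthogonality to the second. This gives
\[
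\rms{\textstyle\sum_bG_{b-1}|y_b|^2}\le Cn^{\kappa/4}(\delta^2+\delta_1\delta).
\]
Together with \eqref{eq:four}, these bounds show that, uniformly in $s$,
\begin{equation}\label{eq:rem}
\rms{I_2}+\rms{I_3}+\rms{|I|^2}\le C\Lambda n^{\kappa/4}\delta_1\le C\Lambda^9n^{-\kappa/4}\delta .
\end{equation}

\emph{Averaging over states.} Put $g(s)=\chi'(F_T(\overline Q(s,\cdot)))$, which is deterministic and bounded by one. Then $|z-g\re I|\le|I|^2$. By \eqref{eq:rem}, only $\int pgI_1\,d\nu$ remains to be bounded. It equals $\sum_b\int H_by_b\,dP_X$, where
\[
H_b(s,a)=|\cA|\,p(s)g(s)\,\partial_aF_T\bigl(\overline Q(s,\cdot)+\Xi_{b-1}(s,\cdot)\bigr).
\]
The function $H_b$ depends only on earlier blocks, and $\E\|H_b\|^2\le Cn^{\kappa/2}$ by \eqref{eq:der} and \eqref{eq:exp}. Martingale orthogonality and \eqref{eq:block}, applied to real and imaginary parts, give
\[
\E\Bigl|\int pgI_1\,d\nu\Bigr|^2\le\frac{Cn^{\kappa/2}}{\vartheta N_S}=\frac{Cn^{\kappa/2}\delta^2}m\le Cn^{-\kappa/2}\delta^2 .
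\]
Hence $\rms{\int pz\,d\nu}\le C\Lambda^9n^{-\kappa/4}\delta$, which is at most $1/(\Lambda T)$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}\label{p:boot}

\begin{proof}
\emph{The error to be propagated.} For a function of the state, define
\[
\|v\|_\star=\sup\Bigl\{\int|v|p\,d\nu:\ p\ge0,\ \int p\,d\nu\le1,\ \int p^2d\nu\le K\Bigr\}.
\]
Both $|v|/\|v\|_\nu$ and every $p^{(k)}(\cdot\mid x)$ are admissible choices of $p$. Therefore
\begin{equation}\label{eq:star}
\max\{\|v\|_\nu,\|P^{(k)}v\|_\infty\}\le\|v\|_\star\le\min\{\|v\|_\infty,\sqrt K\|v\|_\nu\}.
\end{equation}
Let $\overline Q_e$ be the mean of $\widehat Q_e$ given all earlier iterations and the first three folds of iteration $e$. It is real. Put $\overline V_e(s)=\chi(F_{T_e}(\overline Q_e(s,\cdot)))$, $z_e=V_e-\overline V_e$, and
\[
D_e=\bigl\|\max_a|\overline Q_e(\cdot,a)-f_0(\cdot,a)|\bigr\|_\star+C_q/T_e,\qquad d_e=\rms{D_e}.
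\]
For $e=0$, set $\overline V_0=z_0=0$ and $D_0=K$. For all $e\ge0$,
\begin{equation}\label{eq:ind}
\begin{aligned}
\|\overline V_e-V_*\|_\star&\le D_e,&\qquad\rms{\|P^{(k)}z_e\|}&\le Cd_e/\Lambda,\\
\rms{\|z_e\|_\nu}&\le Cn^{\kappa/8}d_e,&\rms{\|\widetilde Q_e-f_0\|}&\le C\sqrt\Lambda\,d_e .
\end{aligned}
\end{equation}
The first bound follows from \eqref{eq:approx} and $\chi(V_*)=V_*$. The next two follow from Lemma~\ref{lem:debias}, applied conditionally with $p=p^{(k)}(\cdot\mid x)$, and Fubini's theorem. For the last, \eqref{eq:block} bounds the conditional mean of $\|\widehat Q_e-\overline Q_e\|^2$ by $C\Lambda/T_e^2$.

By \eqref{eq:mean}, \eqref{eq:ind} and $|\rho_k-1|\le1/\Lambda$,
\begin{equation}\label{eq:b}
\bb_k(\widetilde Q_e,V_e)=\gamma P^{(k)}(\overline V_e-V_*)+r_{k,e},\qquad\rms{\|r_{k,e}\|}\le C\Lambda^{-1/2}d_e .
\end{equation}
Let $\iota_n$ be the supremum of the operator norm of $(I-\pi_{m_0})P:L^2(\nu)\to\mathbb H$ over operators $P$ with kernel in $\mathcal K$. The operator norm is at most the $L^2$ norm of the kernel. Projections that converge strongly converge uniformly on compact sets, so $\iota_n\to0$.

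\emph{The selection step.} Fix $e\ge1$ and condition on the earlier iterations. For each pair $(S,m)$, write $U^r=\overline U+\xi^r$ for $r=1,2$, and $Y=\overline Y+\xi^0$, where bars denote conditional means. Put $g=\overline U-\overline Y$ and $\mathcal L(S,m)=\|g\|^2+T(S,m)^{-2}$. After subtracting the common term $\|\xi^0\|^2$, the criterion in step~2 equals
\[
\mathcal L(S,m)+\langle g,\xi^1+\xi^2-2\xi^0\rangle+\langle\xi^1,\xi^2\rangle-\langle\xi^1+\xi^2,\xi^0\rangle .
\]
In each inner product the two arguments are independent. Apply \eqref{eq:dev} conditionally on the first argument, with a union bound over at most $2^Jn$ pairs. Outside a negligible event, each inner product is at most $4\varsigma$ times the norm of its first argument, and $\|\xi^1\|+\|\xi^2\|\le C\sqrt\Lambda/T(S,m)+2\varsigma$. The criterion then differs from $\mathcal L(S,m)$ by at most
\[
C\varsigma\bigl(\|g\|+\sqrt\Lambda/T(S,m)+\varsigma\bigr)\le\tfrac12\mathcal L(S,m)+C\Lambda\varsigma^2 .
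\]
Consequently,
\begin{equation}\label{eq:sel}
\mathcal L(\widehat S,\widehat m)\le3\mathcal L(S,m)+C\zeta_n^2\qquad\text{for all }(S,m).
\end{equation}
By \eqref{eq:dev}, we may also assume that the centered part of $\pi_{m_0}Z_0(\cD^3;\widetilde Q_{e-1},V_{e-1})$ has norm at most $\zeta_n$.

\emph{The recursion.} Negligible clipping errors are absorbed in $\zeta_n$. Put $f^\perp=f_0-\pi_{m_0}f_0$ and
\[
\psi_S=\iota_nD_{e-1}+\sum_{k\in\cI(S)}\frac{n_k}{N_S}\|r_{k,e-1}\|+\zeta_n .
\]
Let $(S,m)$ attain the minimum in \eqref{eq:u}; this pair is deterministic. Equations \eqref{eq:mean} and \eqref{eq:b} give
\[
\|\overline U(S,m)-f^\perp\|\le u_n+\psi_S,\qquad\|\overline Y-f^\perp\|\le u_n+\psi_\varnothing .
\]
Also $1/T(S,m)\le C(E-e+1)u_n$. Write $\Psi=(E-e+1)u_n+\psi_S+\psi_\varnothing$. Then \eqref{eq:sel} yields
\[
\|\overline U(\widehat S,\widehat m)-f^\perp\|+1/T_e\le C\Psi .
\]
Since $h_0=0$, the low-frequency part $\pi_{m_0}(\overline Q_e-f_0)$ is within $2\psi_\varnothing$ of $\gamma P^{(0)}(\overline V_{e-1}-V_*)$ in $\mathbb H$. Adding the two parts,
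\[
\bigl\|\overline Q_e-f_0-\gamma P^{(0)}(\overline V_{e-1}-V_*)\bigr\|\le C\Psi .
\]
The function $\gamma P^{(0)}(\overline V_{e-1}-V_*)$ is bounded pointwise by $\gamma D_{e-1}$. Use the supremum bound in \eqref{eq:star} for this function and the $L^2$ bound for the remainder. We obtain $D_e\le\gamma D_{e-1}+C\Psi$.

On the negligible exceptional event, $D_e$ is bounded by a fixed power of $n$. Taking root mean squares and using \eqref{eq:b},
\[
d_e\le\bigl(\gamma+C\iota_n+C\Lambda^{-1/2}\bigr)d_{e-1}+C(E-e+1)u_n+C\zeta_n .
\]
For large $n$ the first factor is at most $\gamma_1=(1+\gamma)/2$. Hence
\[
d_E\le K\gamma_1^E+C\sum_{l\ge0}\gamma_1^l\{(l+1)u_n+\zeta_n\}\le C(u_n+\zeta_n).
\]
Both assertions now follow from \eqref{eq:star}, \eqref{eq:ind} and \eqref{eq:b} at $e=E$.
\end{proof}

\section{Proofs of posterior contraction and minimax optimality}

\subsection{Proof of Theorem~\ref{thm:main}}\label{p:main}

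\begin{proof}
\emph{Bellman displacement.} Condition on $\cD^{\rm I}$ and consider
\[
Z_k(\cD^{\rm II};Q^{\rm I},V^{\rm I})-Z_k(\cD^{\rm II};f_0,V_*).
\]
These differences are independent over $k$, and their means are $\pi_{\mb}\bb_k(Q^{\rm I},V^{\rm I})$. The means contribute at most $\sum_k\max_j|w_{kj}|\,\|\bb_k(Q^{\rm I},V^{\rm I})\|$ to $\|\mu_\cc-\overline\mu_\cc\|$.

Put $\mathcal E=\|Q^{\rm I}-f_0\|+\|V^{\rm I}-V_*\|_\nu$. The rewards cancel in each difference. By the block variance bound in Appendix~\ref{p:fold} and $\|\varphi_j\|_\infty\le K$, each of its coefficients has variance at most $C\mathcal E^2/n_k$. By \eqref{eq:filter}, the centered parts contribute a conditional second moment of at most
\[
C\mathcal E^2\sum_{j\le\mb}\sum_k\frac{w_{kj}^2}{n_k}\le C\mathcal E^2\frac{\mb}n\le Cn^{-\kappa}\mathcal E^2 .
\]
The other half is treated in the same way. Theorem~\ref{thm:boot} gives
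\begin{equation}\label{eq:disp}
\rms{\|\mu_\cc-\overline\mu_\cc\|}\le C\Gamma_\cc(u_n+\zeta_n).
\end{equation}

\emph{Predictive scores.} Condition on both halves and write $Z^{\rm val}=g+\xi$, where $g$ is the conditional mean. Since $\|f_0-\pi_{\mb}f_0\|\le u_n$, equation \eqref{eq:mean} and Theorem~\ref{thm:boot} give
\begin{equation}\label{eq:g}
\rms{\|g-f_0\|}\le C(u_n+\zeta_n).
\end{equation}
For a candidate $\cc'$, let $e_j$ be the coefficients of $\mu_{\cc'}-g$, and let $x_j=\tau\varpi v_j$. By \eqref{eq:filter}, $0\le x_j\le1/\Lambda$. Define
\begin{align*}
A_{\cc'}&=\|\mu_{\cc'}-g\|^2+\varpi\tr\Sigma_{\cc'}=\sum_je_j^2+\tau^{-1}\sum_jx_j,\\
L_{\cc'}&=\sum_j\frac{e_j^2-2e_j\xi_j-x_j\xi_j^2}{1+x_j}+\tau^{-1}\sum_j\log(1+x_j).
\end{align*}
Expanding the Gaussian density in \eqref{eq:weights} shows that $\omega(\cc')\propto\exp(-\tau L_{\cc'}/2)$.

Apply \eqref{eq:dev} with $t=\Lambda^2$ to each coordinate and with $t=(J+1)\Lambda^2$ to each candidate. On an event $\Omega$ with negligible complement,
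\[
\tau\max_j\xi_j^2\le\frac1\Lambda,\qquad\Bigl|\sum_j\frac{e_j\xi_j}{1+x_j}\Bigr|\le\varsigma\|\mu_{\cc'}-g\|\quad\text{for all }\cc' .
\]
Using $|\log(1+x)-x|\le x^2/2$ for $x\ge0$ and $2\varsigma y\le y^2/\Lambda+\Lambda\varsigma^2$, we find that on $\Omega$,
\begin{equation}\label{eq:score}
|L_{\cc'}-A_{\cc'}|\le\frac2\Lambda A_{\cc'}+\zeta_n^2\qquad\text{for all }\cc' .
\end{equation}
Let $\mathcal G=\{\cc':L_{\cc'}\le L_\cc+2(\log|\mathcal C|+\Lambda^2)/\tau\}$. The total weight outside $\mathcal G$ is at most $e^{-\Lambda^2}$. The tolerance defining $\mathcal G$ is at most $C\zeta_n^2$. Thus on $\Omega$, \eqref{eq:score} gives $A_{\cc'}\le(1+C/\Lambda)A_\cc+C\zeta_n^2$ for every $\cc'\in\mathcal G$. For these candidates the triangle inequality yields
\begin{equation}\label{eq:good}
\bigl\{\|\mu_{\cc'}-f_0\|^2+\varpi\tr\Sigma_{\cc'}\bigr\}^{1/2}\le\Bigl(1+\frac C\Lambda\Bigr)\bigl\{\|\overline\mu_\cc-f_0\|^2+\varpi\tr\Sigma_\cc\bigr\}^{1/2}+\mathcal U',
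\end{equation}
where $\mathcal U'=C(\|\mu_\cc-\overline\mu_\cc\|+\|g-f_0\|+\zeta_n)$ with $C\ge1$.

\emph{The mixture.} For every candidate and every sample, the left side of \eqref{eq:good} is at most $n^p$ for a fixed $p$. Set $\mathcal U_\cc=\mathcal U'+\zeta_n+n^p\mathbf 1_{\Omega^c}$. The bound on $\rms{\mathcal U_\cc}$ follows from \eqref{eq:disp} and \eqref{eq:g}. Since $n^{2p}e^{-\Lambda^2}\le\zeta_n^2$,
\[
\sum_{\cc'}\omega(\cc')\bigl\{\|\mu_{\cc'}-f_0\|^2+\varpi\tr\Sigma_{\cc'}\bigr\}\le\mathcal R_\cc^2 .
\]
Jensen's inequality gives the bound on $\widetilde\mu$. For $\varpi=1$, the left side is the posterior second moment.

Finally, $\|\Sigma_{\cc'}\|_{\rm op}\le K/n$. Gaussian concentration for Lipschitz functions gives
\[
\Pi_{\cc'}\Bigl(\|f-f_0\|>\bigl\{\|\mu_{\cc'}-f_0\|^2+\tr\Sigma_{\cc'}\bigr\}^{1/2}+\Lambda\sqrt{2K/n}\Bigr)\le e^{-\Lambda^2}.
\]
This radius is at most $\mathcal R_\cc$ for $\cc'\in\mathcal G$ on $\Omega$, and for all $\cc'$ on $\Omega^c$. Adding the weight outside $\mathcal G$ completes the proof.
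\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{p:rate}

\begin{proof}
We have $\|f_0-\pi_mf_0\|\le Lm^{-\ab}$ and $\log N_S\asymp\Lambda$. Condition \eqref{eq:kappa} gives $\mb^{-\ab}\le Cn^{-1/2}$. It also shows that $m=\min\{\lceil(N_S\Lambda)^{1/(2\ab+1)}\rceil,\mb\}$ is at least $n^\kappa$. Substituting this $m$ in \eqref{eq:u} proves \eqref{eq:urate}.

Take a pooling candidate for $S$ with $p=\lceil n\ab\rceil/n\ge\ab$. Then $1-w_j\le(j/M)^{\ab}$ for all $j\ge1$. By \eqref{eq:mean}, up to a negligible term,
\begin{equation}\label{eq:bias}
\|\E\overline\mu_\cc-f_0\|\le LM^{-\ab}+\Delta_S .
\end{equation}
By \eqref{eq:pool} and \eqref{eq:block}, $\E\|\overline\mu_\cc-\E\overline\mu_\cc\|^2+\tr\Sigma_\cc\le CM/N_S$. Choose $M=\min\{\lceil N_S^{1/(2\ab+1)}\rceil,\mb\}$ and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pinsker}}\label{p:pinsker}

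\begin{proof}
Write $N=N_S$ and
\[
M_*(L,\sigma)=\Bigl\{\frac{(\ab+1)(2\ab+1)L^2N}{\ab\sigma^2}\Bigr\}^{1/(2\ab+1)},\qquad\text{so that}\qquad\mathcal P(N)=\frac{\ab}{\ab+1}\frac{\sigma^2M_*}N .
\]

\emph{Upper bound.} The hypothesis on $\zeta_n$ implies $N^{a_\alpha}\le\sqrt n$. Hence $M_*=O(n^{1/(2\ab)})=o(\mb)$. Take the pooling candidate with $M=\lceil M_*\rceil$ and $p=\lceil n\ab\rceil/n$. Apart from clipping, $\langle\overline Z_S-f_0,\varphi_j\rangle$ is a sum of at most $N$ uncorrelated centered terms $W_k(X_t)\epsilon_t\varphi_j(X_t)$ with weights $(1+o(1))/N$. Its variance is at most $(1+o(1))\sigma^2/N$, uniformly in $j\le\mb$. With \eqref{eq:bias} and $\Delta_S=0$,
\[
\E\|\overline\mu_\cc-f_0\|^2\le(1+o(1))\Bigl\{L^2M_*^{-2\ab}+\frac{\sigma^2M_*}N\int_0^1(1-x^{\ab})^2dx\Bigr\}=(1+o(1))\mathcal P(N).
\]
By \eqref{eq:urate}, $u_n+\zeta_n=o(N^{-a_\alpha})$. Theorem~\ref{thm:main} and Minkowski's inequality give the claim.

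\emph{A regression submodel.} Let all tasks have uniform transitions, uniform behavior and $W_k=1$, so the $X_t$ are independent with law $P_X$. Give zero reward to tasks outside $\cI(S)$. In the other tasks, let $R_t$ equal $g(X_t)$ plus independent $\mathcal N(0,\sigma_1^2)$ noise, where $\sigma_1<\sigma$ and $\langle g,1\rangle=0$. The Bellman equation gives
\begin{equation}\label{eq:sub}
f_0=g+\frac\gamma{1-\gamma}\int\max_ag(s,a)\,ds .
\end{equation}
The innovation variance is at most $\sigma_1^2+\|g\|_\infty^2$. The family therefore belongs to $\mathfrak M_S$ for large $n$ if $g\in\Theta_\alpha(L')$ for a fixed $L'<L$ and $\|g\|_\infty=o(1)$.

\emph{Lower bound.} We follow the standard van Trees argument. Fix $L_1<L$ and $\varepsilon>0$, and put $M=M_*(L_1,\sigma_1)$. Let $U_j$ be independent with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Take
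\[
g=\sum_{\varepsilon M\le j<M}\sqrt{\lambda_j}\,U_j\varphi_j,\qquad\lambda_j=\frac{\sigma_1^2}N\{(M/j)^{\ab}-1\}.
\]
Then $\|g\|_\infty=O(M/\sqrt N)=o(1)$ because $\ab>1/2$. The sum $\sum_jj^{2\ab}\lambda_jU_j^2$ has mean at most $L_1^2+o(1)$ and variance $O(1/M)$. So the prior gives probability $1-o(1)$ to $\mathfrak M_S$.

For $j\ge2$ the coefficients of $f_0$ and $g$ agree, and the data have Fisher information $N/\sigma_1^2$ for each. The van Trees inequality \citep{gill} bounds the Bayes squared error below by the reciprocal of the sum of the data and prior informations. The Bayes risk for the coefficients with $\varepsilon M\le j<M$ is thus at least
\[
\sum_j\Bigl(\frac N{\sigma_1^2}+\frac{1+\varepsilon}{\lambda_j}\Bigr)^{-1}\ge\frac{\sigma_1^2M}{(1+\varepsilon)N}\Bigl(\frac{\ab}{\ab+1}-\varepsilon-o(1)\Bigr).
\]
We may clip each estimated coefficient to the convex hull of its prior support, after which this loss is $O(M/N)$. Parameters outside $\mathfrak M_S$ then contribute $o(M/N)$. Let $\varepsilon\downarrow0$, $L_1\uparrow L$ and $\sigma_1\uparrow\sigma$.
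\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{p:lower}

\begin{proof}
We reduce to $L^1$-norm estimation and use two priors, as in \citet{lns} and \citet{hjm}. Our priors match characteristic functions near zero in place of moments.

\emph{Two priors.} Let $q_\pm(y)=q(y)(1\pm\cos2y)$. Since $\widehat q(2)=0$, both are probability densities, and they have finite second moments. The identity $|y|=\pi^{-1}\int(1-\cos\omega y)\omega^{-2}d\omega$ gives
\begin{equation}\label{eq:gap}
\int|y|(q_--q_+)\,dy=\frac1\pi\int\frac{\widehat q(\omega-2)+\widehat q(\omega+2)}{\omega^2}\,d\omega>0 .
\end{equation}
After convolution with $\mathcal N(0,v^2)$, the total variation between $q_+$ and $q_-$ is $\|\phi_v\|_{L^1}$, where $\phi_v$ is the convolution of $q(y)\cos2y$ with that Gaussian density. The Fourier transform of $\phi_v$ is supported in $1\le|\omega|\le3$, so $\|\phi_v\|_{L^2}\le Ce^{-v^2/2}$. Also $\int y^2|\phi_v|\le C(1+v^2)$. Splitting the integral at $|y|=e^{v^2/4}$ yields
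\begin{equation}\label{eq:tv}
\|\phi_v\|_{L^1}\le Ce^{-3v^2/8}+C(1+v^2)e^{-v^2/2}\le Ce^{-v^2/4}.
\end{equation}

\emph{The tasks.} Write $N=N_S$ and use the submodel \eqref{eq:sub} with $\sigma_1^2=\sigma^2/2$. Let $\psi\neq0$ be smooth and compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. For a small constant $c_0$, put
\[
b=\lfloor c_0(N\log N)^{1/(2\alpha+d)}\rfloor,\qquad m=b^d,\qquad T=\frac4\sigma\sqrt{\frac{N\log N}m}\asymp(N\log N)^{a_\alpha}.
\]
Draw $U_i$, $i\in\{0,\dots,b-1\}^d$, independently, all from $q_+$ or all from $q_-$. For one action set $g(s,a)=T^{-1}\sum_iU_i\psi(bs-i)$, and for every other action take its negative.

With probability tending to one, $\sum_iU_i^2\le Cm$. On this event $\|g\|_\infty\le C\sqrt m/T\to0$, since $\alpha>d/2$. The bumps have disjoint supports, so each Sobolev norm of $g$ of integer order $r\le\lceil\alpha\rceil$ is at most $Cb^r/T$. Interpolation gives
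\[
\sum_jj^{2\ab}\langle g,\varphi_j\rangle^2\le Cb^{2\alpha}/T^2\le Cc_0^{2\alpha+d}.
\]
For $c_0$ small, independently of $\gamma$, this is at most $L^2/2$. Both priors then give probability $1-o(1)$ to $\mathfrak M_S$.

\emph{Indistinguishability.} By Chernoff's bound, with probability tending to one every cell contains at most $2N/m$ of the informative observations. Given such a design, the cellwise least-squares estimates of the $U_i$ are sufficient, independent and Gaussian. Their variances are at least $T^2\sigma^2m/(4N)=4\log N$. By \eqref{eq:tv}, the two mixture laws of the data are within total variation $Cm/N+o(1)=o(1)$.

\emph{Separation.} By \eqref{eq:sub},
\[
\langle f_0,1\rangle=\frac\gamma{1-\gamma}\,\frac{\|\psi\|_{L^1}}T\,\frac1m\sum_i|U_i| .
\]
By the law of large numbers and \eqref{eq:gap}, the average on the right has different limits under the two priors. Put $r_N=c_1\gamma(1-\gamma)^{-1}(N\log N)^{-a_\alpha}$. For $c_1$ small, an estimate within $4r_N$ of $\langle f_0,1\rangle$ identifies the prior, except on an event of probability $o(1)$. The two errors of any test sum to at least $1-o(1)$. Hence
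\begin{equation}\label{eq:func}
\inf_{\widehat\theta}\sup_{\mathfrak M_S}\Prob\bigl(|\widehat\theta-\langle f_0,1\rangle|\ge4r_N\bigr)\ge\tfrac12-o(1).
\end{equation}
On the other hand, $\langle\overline\mu_\cc,1\rangle/w_1=\langle\overline Z_S,1\rangle$ estimates $\langle f_0,1\rangle$ with mean squared error $O(1/N)=o(r_N^2)$, uniformly on $\mathfrak M_S$. If $\|\widehat f-\overline\mu_\cc\|<r_N$, then $\widehat\theta=\langle\widehat f,1\rangle/w_1$ is within $2r_N$ of $\langle\overline Z_S,1\rangle$. Applying \eqref{eq:func} to this $\widehat\theta$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sel}}\label{p:sel}

\begin{proof}
Use uniform transitions and behavior, with Gaussian reward noise of variance $\sigma^2/2$. Give source~1 the mean reward $0$ and source~2 the mean reward $n^{-1/2}\varphi_2$. Let the target have the same law of transitions as source~1 or as source~2. For large $n$ these families lie in $\mathfrak M_{\{1\}}$ and $\mathfrak M_{\{2\}}$, respectively. Only the target data distinguish them, and their Kullback--Leibler divergence is $1/\sigma^2$. By \eqref{eq:sub}, their target Q-functions are at least $n^{-1/2}$ apart. Le Cam's two-point bound gives the result.
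\end{proof}

\end{document}
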